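\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\tr}{tr}
\newcommand{\UT}{\mathrm{UT}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\vv}{\mathsf{v}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\VV}{\mathsf{V}}
\newcommand{\NN}{\mathsf{N}}
\newcommand{\KK}{\vec K_{\Delta,\Delta}}
\newcommand{\eps}{\varepsilon}

\title[The range of the mean-field formula]{The range of the mean-field formula for upper tails of regular oriented graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

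\begin{document}

\begin{abstract}
Park showed that the upper tail of the homomorphism count of an oriented graph in a sufficiently dense directed Erd\H{o}s--R\'enyi graph is given by a mean-field variational problem. We study how far this formula extends for connected $\Delta$-regular oriented graphs, $\Delta\ge2$, when $p=n^{-\alpha+o(1)}$ and $1/\Delta<\alpha<2/\Delta$. For the number of copies, the formula holds throughout this range with exactly one exception for each $\Delta$: the complete bipartite graph with all arcs in one direction. For that graph it fails precisely when $\alpha>2/(\Delta+1)$, and the true rate has infinitely many phase transitions. For homomorphism counts, we find a rational exponent above which the formula has the wrong order of magnitude. Below that exponent we determine the rate, in closed form if the graph has no sources or sinks. In particular, for closed walks of even length $\ell\ge4$ and $1/2<\alpha<1$, the formula holds if and only if $\alpha\le2^{-2/\ell}$.
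\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{The upper tail problem in random graphs}

How unlikely is it that $G(n,p)$ contains $1+\delta$ times the expected number of copies of a fixed graph $H$? The mean-field prediction is that, to first order, the rate is the least relative entropy of a product measure with the required count. Chatterjee and Varadhan \cite{CV} proved this for constant $p$. It was extended to polynomially small $p$ by Chatterjee and Dembo \cite{CD} and by Cook, Dembo, and Pham \cite{CDP}, among others, and the resulting variational problem was solved in \cite{BGLZ}. By the work of Harel, Mousset, and Samotij \cite{HMS} and of Basak and Basu \cite{BB}, the prediction is correct for \emph{every} connected $\Delta$-regular graph until $p$ is within a polylogarithmic factor of $n^{-2/\Delta}$.

For other statistics, the number of possible locations of a planted subgraph can affect the rate. Cohen Antonir \cite{CA} showed that this produces infinitely many phase transitions for induced $4$-cycles. Cohen Antonir, Harel, Mousset, and Samotij \cite{CHMS} added a corresponding entropy term to the variational problem in order to treat irregular graphs. Basak \cite{B} found that the upper tail of homomorphism counts of even cycles switches from a clique to a vertex of high degree at an irrational exponent. He showed that product measures still give the correct rate there, and asked for the upper tail of homomorphism counts of general regular graphs.

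\subsection{Directed graphs}

Let $\G$ be the random digraph on $[n]$ in which each of the $n(n-1)$ arcs is present independently with probability $p$. A digraph is \emph{oriented} if it has no $2$-cycle. The degree of a vertex counts arcs in both directions, and connectedness and bipartiteness refer to the underlying graph. Let $\mathcal Q_n$ be the set of $n\times n$ matrices with entries in $[0,1]$ and zero diagonal. For $Q\in\mathcal Q_n$, put
\[
\hom(H,Q):=\sum_{\phi:\VV(H)\to[n]}\ \prod_{uv\in\mathsf E(H)}Q(\phi(u),\phi(v)),
\]
and let $\inj(H,Q)$ be the same sum over injective maps. Thus $\inj(H,\G)$ counts labelled copies of $H$. Write $I_p(q)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$ and $I_p(Q)=\sum_{i\ne j}I_p(Q(i,j))$. For $N\in\{\inj,\hom\}$, define
\begin{align*}
\UT^N_{n,p}(H,\delta)&:=-\log\mathbb P\big(N(H,\G)\ge(1+\delta)n^{\vv(H)}p^{\ee(H)}\big),\\
\Phi_{n,p}(H,\delta)&:=\inf_{Q\in\mathcal Q_n}\big\{I_p(Q):\hom(H,Q)\ge(1+\delta)n^{\vv(H)}p^{\ee(H)}\big\}.
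\end{align*}

Let $H$ be an oriented graph of maximum degree $\Delta$. Park \cite[Theorem~1.1]{P} showed that $\UT^{\hom}_{n,p}\sim\Phi_{n,p}$, up to a vanishing change in $\delta$, in a range that includes $p\gg n^{-1/(\Delta+1)}$. We call the relation $\UT^N_{n,p}\sim\Phi_{n,p}$ the \emph{mean-field formula}. For connected regular $H$, Park's clique bound on $\Phi_{n,p}$ is valid all the way down to $p\gg n^{-2/\Delta}$ \cite[Theorem~1.4(b)]{P}, but the comparison with the upper tail does not reach below $n^{-1/\Delta}$. The undirected theory suggests that the formula should persist between these two scales. We determine when it does.

\subsection{Main results}

\emph{Throughout the paper, $H$ is a connected $\Delta$-regular oriented graph with $\Delta\ge2$, the number $\delta>0$ is fixed, and $p=n^{-\alpha+o(1)}$ for a fixed $\alpha\in(1/\Delta,2/\Delta)$.} We set
\[
k:=\vv(H)/2,\qquad m:=n^2p^\Delta,\qquad L:=\log(1/p),\qquad \kappa:=\Delta-1/\alpha\in(0,\Delta/2).
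\]
Then $n^{\vv(H)}p^{\ee(H)}=m^k$ and $\log(n/m)=(\kappa+o(1))L$. In this range the variational problem is solved by a clique, whatever the orientation.

\begin{proposition}\label{prop:phi}
$\Phi_{n,p}(H,\delta)\sim\delta^{1/k}mL$.
\end{proposition}

Let $\KK$ be the complete bipartite graph with all arcs directed from one side to the other, and write $(j)_\Delta=j(j-1)\cdots(j-\Delta+1)$.

\begin{theorem}[Copies]\label{thm:copies}
\quad
\begin{enumerate}[(a)]
\item If $H\ne\KK$, then $\UT^{\inj}_{n,p}(H,\delta)\sim\Phi_{n,p}(H,\delta)$ for every $\alpha\in(1/\Delta,2/\Delta)$.
\item If $H=\KK$, then
\[
\lim_{n\to\infty}\frac{\UT^{\inj}_{n,p}(H,\delta)}{\Phi_{n,p}(H,\delta)}=\inf_{j\in\mathbb Z,\ j\ge\Delta}\ \frac{j-\kappa}{(j)_\Delta^{1/\Delta}}.
\]
The limit is $1$ if $\alpha\le2/(\Delta+1)$ and is less than $1$ otherwise. As a function of $\alpha$, it has infinitely many points of non-differentiability, accumulating at $2/(\Delta+1)$.
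\end{enumerate}
\end{theorem}

We turn to homomorphisms, the count used in \cite{P}. Here non-injective maps create two obstructions. The first changes the order of magnitude of the rate.

\begin{definition}
A \emph{quotient} $K$ of $H$ is obtained by partitioning $\VV(H)$ into independent sets, contracting each class, and keeping one copy of each arc. It may contain $2$-cycles. Let $J\subseteq K$ be a possibly empty subgraph without isolated vertices. A \emph{fractional independent set} of $J$ is a map $\omega:\VV(J)\to[0,1]$ with $\omega(x)+\omega(y)\le1$ on every arc $xy$. Let $\rho(J)$ be the largest total weight of such a map, and define the affine function
\[
\psi_{K,J}(a):=(2-\Delta a)(\rho(J)-k)+\vv(K)-\vv(J)-a\big(\ee(K)-\ee(J)\big).
\]
Let $\beta(H)$ be the largest $a\in[1/\Delta,2/\Delta]$ such that $\psi_{K,J}(a)\le0$ for all $K$ and $J$.
\end{definition}

Lemma~\ref{lem:psi} shows that this rational number is well defined, and that it equals $1/\Delta$ exactly when $H$ has \emph{twins}, meaning two vertices with the same in-neighbors and the same out-neighbors. The second obstruction changes only the leading constant.

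\begin{definition}
A \emph{template} is a finite digraph $D$ whose vertices are divided into \emph{hubs} $X$ and \emph{leaves} $Y$, such that every arc joins a hub and a leaf and every leaf has degree greater than $\kappa$. Let $\hom^*(H,D):=\hom(H,D)$, and let $\inj^*(H,D)$ count the homomorphisms that are injective on the preimage of $X$. For $N\in\{\inj,\hom\}$, let $c^N_H(\kappa)$ be the largest $c\le1$ such that
\[
c\,N^*(H,D)^{1/k}\le\ee(D)-\kappa|Y|\qquad\text{for every template }D.
\]
We call the right-hand side the \emph{cost} of $D$.
\end{definition}

\begin{theorem}[Homomorphisms]\label{thm:hom}
\quad
\begin{enumerate}[(a)]
\item If $\alpha>\beta(H)$, then $\UT^{\hom}_{n,p}(H,\delta)\le n^{-\Omega(1)}\Phi_{n,p}(H,\delta)$.
\item If $\alpha<\beta(H)$, then $\UT^{\hom}_{n,p}(H,\delta)/\Phi_{n,p}(H,\delta)\to c^{\hom}_H(\kappa)>0$, and
\[
c^{\hom}_H(\kappa)=
\begin{cases}
1&\text{if $H$ is not bipartite,}\\
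\min\{1,\,2^{-1/k}(2-\kappa)\}&\text{if $H$ is bipartite and has no source or sink,}\\
1-\kappa&\text{if every vertex of $H$ is a source or a sink.}
\end{cases}
\]
For the remaining bipartite graphs, $c_H^{\hom}(\kappa)$ lies between the last two values.
\end{enumerate}
\end{theorem}

We do not treat the endpoint $\alpha=\beta(H)$. The next corollary shows that the second obstruction occurs for every $\Delta$, at an irrational exponent.

\begin{corollary}\label{cor}
\quad
\begin{enumerate}[(a)]
\item Let $\mathbf A$ be the adjacency matrix of $\G$. For fixed $\ell\ge3$ and $1/2<\alpha<1$,
\[
-\log\mathbb P\big(\tr\mathbf A^\ell\ge(1+\delta)(np)^\ell\big)\sim\delta^{2/\ell}n^2p^2\cdot
\begin{cases}
\log(1/p)&\text{if $\ell$ is odd,}\\
\min\{\log(1/p),\,2^{-2/\ell}\log n\}&\text{if $\ell$ is even.}
\end{cases}
\]
\item Let $B_\Delta$ be obtained from $\KK$ by reversing a perfect matching, and let $1/\Delta<\alpha<1/(\Delta-1)$. The mean-field formula holds for $\hom(B_\Delta,\G)$ if and only if $\alpha\le1/(\Delta-2+2^{1/\Delta})$.
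\end{enumerate}
\end{corollary}

For example, the critical density for the directed $4$-cycle is $n^{-1/\sqrt2}$. Below it, a clique is less likely than a single vertex lying on many $2$-cycles. Park observed that the formula is false when $H$ is itself a $2$-cycle \cite[Example~1.2]{P}. The corollary shows that the same obstruction reaches oriented graphs through their homomorphic images.

In contrast with \cite{B}, the failures in Theorem~\ref{thm:copies}(b) and Corollary~\ref{cor} cannot be repaired by a better use of product measures. Let $\mathbb E_Q$ denote expectation when arcs are independent with probabilities $Q$. Define $\widetilde\Phi^N_{n,p}$ like $\Phi_{n,p}$, with $\mathbb E_QN(H,\G)$ in place of $\hom(H,Q)$.

\begin{proposition}\label{prop:product}
We have $\widetilde\Phi^{\inj}_{n,p}(H,\delta)\sim\delta^{1/k}mL$. The same holds for $\widetilde\Phi^{\hom}_{n,p}(H,\delta)$ if $\alpha<\beta(H)$ and $H$ has no source or sink.
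\end{proposition}

Both theorems rest on the following reduction. Call $N$ \emph{admissible} if $N=\inj$, or if $N=\hom$ and $\alpha<\beta(H)$.

\begin{theorem}[Reduction to templates]\label{thm:reduction}
If $N$ is admissible, then $c_H^N(\kappa)>0$ and
\[
\UT^N_{n,p}(H,\delta)\sim c^N_H(\kappa)\,\delta^{1/k}mL.
\]
\end{theorem}

Section~\ref{sec:prelim} proves the two propositions, and Section~\ref{sec:reduction} proves Theorem~\ref{thm:reduction}. That proof uses the moment method of \cite{JOR} and the seeds and cores of \cite{HMS}. The separation of a bipartite piece from a core follows \cite{BB,B}. The cost of a template is the entropy-corrected cost of \cite{CA,CHMS}, and $\beta(H)$ plays the role of the exponent $1/\Delta+\eps_H$ in \cite{CHMS}. The main new ingredient is the solution of the template problem for copies, in Section~\ref{sec:copies}. A single extra injectivity constraint at each vertex, combined with the codegree inequality of Lemma~\ref{lem:codegree}, handles all bipartite $H$ with more than $2\Delta$ vertices at once. Section~\ref{sec:gaps} proves Theorem~\ref{thm:hom} and Corollary~\ref{cor}.

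\section{Preliminaries}\label{sec:prelim}

We identify a digraph with its adjacency matrix. The degree of a vertex $x$ is $d_x$, the set of neighbors of $Z$ in either direction is $\NN(Z)$, and the sum of the entries of a matrix $U$ is $|U|$. Implicit constants may depend on $H,\alpha,\delta$ and $\eps$. Both $m$ and $n/m$ are $n^{\Omega(1)}$, and $L\asymp\log n$. Since $H$ is connected and regular, every nonempty independent set $Z$ satisfies
\begin{equation}\label{eq:hall}
|\NN(Z)|>|Z|\quad\text{unless every arc of $H$ meets $Z$.}
\end{equation}

\begin{lemma}[Finner's inequality for counting measure, \cite{Fi,Fr}]\label{lem:finner}
Let $\Omega$ and $V$ be finite sets. Suppose that the sets $F_i\subseteq V$ and weights $w_i>0$ satisfy $\sum_{i:v\in F_i}w_i\ge1$ for every $v\in V$. Then for all $f_i:\Omega^{F_i}\to[0,\infty)$,
\[
\sum_{x\in\Omega^V}\prod_if_i(x_{F_i})^{w_i}\le\prod_i\Big(\sum_{z\in\Omega^{F_i}}f_i(z)\Big)^{w_i}.
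\]
\end{lemma}

By linear programming duality, $J$ has a fractional edge cover with weights in $[0,1]$ and total weight $\rho(J)$. For $H$ we may give every arc the weight $1/\Delta$. Hence, for $U\in\mathcal Q_n$,
\begin{equation}\label{eq:rho}
\hom(J,U)\le|U|^{\rho(J)},\qquad\hom(H,U)\le|U|^k.
\end{equation}

\begin{lemma}\label{lem:psi}
\quad
\begin{enumerate}[(a)]
\item $\psi_{K,J}(1/\Delta)\le0$ for all $K$ and $J$.
\item $\beta(H)>1/\Delta$ if and only if $H$ has no twins.
\item Suppose $J\ne K$ and $(K,J)\ne(H,\emptyset)$. If $K=H$ or $\alpha<\beta(H)$, then $\psi_{K,J}(\alpha)<0$.
\item Suppose $H$ is bipartite and $\alpha<\beta(H)$. Then $\kappa<2$, and $\kappa<1$ if $H$ has a source or a sink.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend a maximum fractional independent set $\omega$ of $J$ to $K$ by giving the other vertices weight $1$. Choose a representative of each class. Define $\tilde\omega$ on $\VV(H)$ to be the weight of the class at each representative, and $0$ elsewhere. By regularity,
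\[
\Delta\,\psi_{K,J}(1/\Delta)=\sum_{uv\in\mathsf E(H)}\big(\tilde\omega(u)+\tilde\omega(v)-1\big)-\big(\ee(K)-\ee(J)\big).
\]
Each summand is at most $1$. An arc with a positive summand joins two representatives and has its image outside $J$, and distinct such arcs have distinct images. This proves (a).

Suppose that equality holds, that $J\ne K$, and that $H$ has no twins. Equality means that every summand is $0$ or $1$, and that every arc of $K$ outside $J$ is the image of an arc with summand $1$. There is at least one such arc, so $\tilde\omega$ is $\{0,1\}$-valued by connectedness, and $Z=\{\tilde\omega=0\}$ is independent.

We claim that every class of weight $1$ is a singleton. Otherwise, let $u$ be its representative and $u'$ another member. Each neighbor $v$ of $u'$ has $\tilde\omega(v)=1$, so the image of the arc between $u'$ and $v$ is not in $J$. It is therefore also the image of an arc between $u$ and $v$. Thus $u$ and $u'$ are twins, a contradiction.

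It follows that $J$ is the image of the arcs meeting $Z$, that $\rho(J)=|\NN(Z)|$, and that
\[
\vv(K)-\vv(J)=2k-|Z|-|\NN(Z)|,\qquad\ee(K)-\ee(J)=\Delta(k-|Z|).
\]
This gives $\psi_{K,J}(a)=(1-\Delta a)(|\NN(Z)|-|Z|)$. By \eqref{eq:hall}, it is negative for all $a>1/\Delta$ unless $Z=\emptyset$, in which case $(K,J)=(H,\emptyset)$.

So if $H$ has no twins, then for each pair in (c) the function $\psi_{K,J}$ is negative either at $1/\Delta$ or on all of $(1/\Delta,\infty)$. For the other pairs, $\psi_{H,\emptyset}=0$, and $\psi_{K,K}\le0$ on $[1/\Delta,2/\Delta]$ by (a). Hence $\beta(H)>1/\Delta$. If $H$ has twins, merging two of them gives $\psi_{K,\emptyset}(a)=\Delta a-1$, so $\beta(H)=1/\Delta$. This proves (b). Since the functions are affine, it also proves (c) when $\alpha<\beta(H)$. When $K=H$, part (c) follows from (a) and $\psi_{H,J}(2/\Delta)=2\ee(J)/\Delta-\vv(J)<0$.

For (d), fix a vertex $u$, and obtain $K$ by contracting the side that does not contain $u$. The degree $r$ of $u$ in $K$ is $1$ if $u$ is a source or a sink, and $2$ otherwise. For $J=K-u$ we have $\rho(J)=k-1$ and $\psi_{K,J}(\alpha)=\alpha(\kappa-r)$. Now (c) gives $\kappa<r$.
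\end{proof}

\begin{lemma}\label{lem:expand}
Fix $\lambda\ge1$. Let $Q,U\in\mathcal Q_n$ satisfy $Q\le\lambda p+U$ entrywise and $|U|\le m\log^3n$. Then, uniformly in $Q$ and $U$,
\begin{align*}
\hom(H,Q)&\le(\lambda^{\Delta k}+o(1))m^k+\hom(H,U),\\
\mathbb E_QN(H,\G)&\le(\lambda^{\Delta k}+o(1))m^k+\mathbb E_UN(H,\G)\qquad\text{for admissible $N$.}
\end{align*}
\end{lemma}

\begin{proof}
We have $\mathbb E_Q\inj(H,\G)=\inj(H,Q)$ and $\mathbb E_Q\hom(H,\G)=\sum_K\inj(K,Q)$, where the sum has one term for each partition into independent sets. In these expressions and in $\hom(H,Q)$, bound $Q$ by $\lambda p+U$ and expand according to the set $J$ of arcs that use $U$. The terms with $J=K$ and the term $(H,\emptyset)$ give the main terms above. By \eqref{eq:rho} and Lemma~\ref{lem:psi}(c), every other term is at most
\[
|U|^{\rho(J)}n^{\vv(K)-\vv(J)}(\lambda p)^{\ee(K)-\ee(J)}\le m^kn^{\psi_{K,J}(\alpha)+o(1)}=o(m^k).\qedhere
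\]
\end{proof}

\begin{proof}[Proof of Propositions~\ref{prop:phi} and~\ref{prop:product}]
Fix $\eps>0$. Off the diagonal, let $Q$ be $1$ inside a set of $\lceil(\delta+\eps)^{1/2k}\sqrt m\rceil$ vertices and $p$ elsewhere. Then $\inj(H,Q)\ge(1+\delta+\eps-o(1))m^k$ and $I_p(Q)\sim(\delta+\eps)^{1/k}mL$. This gives all three upper bounds.

Conversely, let $Q$ be feasible for one of the three problems, with $I_p(Q)=O(mL)$. Let $U$ retain the entries of $Q$ that exceed $(1+\eps)p$. Write $U=U_0+U_1$, where $U_1$ retains the entries that exceed $L^{-\Delta}$. The inequality $I_p(q)\ge q\log(q/p)-q+p$ gives
\[
|U|=O(mL),\qquad|U_1|\le(1+o(1))I_p(Q)/L=O(m).
\]
Apply Lemma~\ref{lem:expand} with $\lambda=1+\eps$. We claim that $U$ may be replaced by $U_1$ in its conclusion.

Give each arc $f$ of a quotient $K$ the weight $w_f=\min\{\mu_f,\Delta-1\}/\Delta$, where $\mu_f$ is the number of its preimages. The total weight is at most $k$. If $K=H$, or if $H$ has no source or sink, then at most $\Delta-1$ of the arcs at any vertex of $H$ have the same image, so $w$ is a fractional edge cover. Moreover,
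\[
\sum_{i,j}U_0(i,j)^{1/w_f}\le L^{-\Delta/(\Delta-1)}|U|=o(m),\qquad\sum_{i,j}U_1(i,j)^{1/w_f}=O(m).
\]
By Lemma~\ref{lem:finner}, the terms of $\hom(K,U_0+U_1)$ that use $U_0$ contribute $o(m^k)$. This proves the claim.

Finally, \eqref{eq:rho} gives $\hom(H,U_1)\le|U_1|^k$ and $\mathbb E_{U_1}N(H,\G)\le\mathbb E_{U_1}\ee(\G)^k\le(|U_1|+k)^k$. In each case,
\[
1+\delta\le(1+\eps)^{\Delta k}+\big(I_p(Q)/(mL)\big)^k+o(1).
\]
Let $n\to\infty$ and then $\eps\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:reduction}}\label{sec:reduction}

Let $N$ be admissible, write $c=c^N_H(\kappa)$, and fix $0<\eps<\delta/3$. Put $r=\lfloor\kappa\rfloor+1$. Every template has $|Y|\le\ee(D)/r$, so \eqref{eq:rho} gives $c\ge1-\kappa/r>0$.

\subsection{Upper bound on the rate}

Any random variable with $0\le Z\le n^{2k}$ satisfies
\begin{equation}\label{eq:markov}
\mathbb P(Z\ge\mathbb EZ-1)\ge n^{-2k}.
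\end{equation}
Reserve a set of $o(n)$ vertices. By \eqref{eq:markov}, the other vertices span $(1-o(1))m^k$ labelled copies of $H$ with probability $\exp(-o(mL))$. It is therefore enough to create $(\delta+\eps-o(1))m^k$ maps counted by $N$ inside the reserved set. A complete digraph on $\lceil(\delta+\eps)^{1/2k}\sqrt m\rceil$ given vertices does this, and is present with probability $\exp(-(1+o(1))(\delta+\eps)^{1/k}mL)$.

Alternatively, take a template $D$ with $N^*(H,D)>0$, and let $t=\lceil((\delta+\eps)/N^*(H,D))^{1/k}m\rceil$. Reserve one vertex for each hub, and a separate pool of $n'=\lfloor n/\log n\rfloor$ vertices for each leaf. If the leaf $y$ has degree $j$, each vertex in its pool has the corresponding $j$ arcs with probability $p^j$. The probability that at least $t$ of them do so is at least
\[
(n'/t)^tp^{jt}(1-p^j)^{n'}=\exp\big(-(j-\kappa+o(1))tL\big).
\]
Here we used $np^j=o(m)$, which holds because $j>\kappa$. The pools are independent, and when all of them succeed they create at least $(t-k)^kN^*(H,D)$ maps. Thus
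\[
\UT^N_{n,p}(H,\delta)\le(1+o(1))\frac{\ee(D)-\kappa|Y|}{N^*(H,D)^{1/k}}(\delta+\eps)^{1/k}mL.
\]
Optimizing over the constructions and letting $\eps\to0$ gives $\UT^N_{n,p}(H,\delta)\le(c+o(1))\delta^{1/k}mL$.

\subsection{Seeds and cores}

A \emph{seed} is a digraph $\Gamma$ on $[n]$ with at most $m\log^3n$ arcs and $N(H,\Gamma)\ge(\delta-2\eps)m^k$. If $\Gamma$ has at most $m\log^3n$ arcs and is not a seed, then Lemma~\ref{lem:expand} gives
\[
\mathbb E[N(H,\G)\mid\Gamma\subseteq\G]\le(1+\delta-\eps)m^k
\]
for large $n$. Let $h=\lceil mL^2\rceil$, and expand $N(H,\G)^h$ as a sum over sequences of $h$ maps. If $\G$ contains no seed, then only sequences whose initial segments do not span seeds contribute. Summing over the maps from last to first, we obtain
\[
\mathbb E\big[N(H,\G)^h\mathbf 1\{\G\text{ contains no seed}\}\big]\le\big((1+\delta-\eps)m^k\big)^h.
\]
By Markov's inequality, the upper tail event occurs without a seed with probability $\exp(-\Omega(mL^2))$.

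Given a seed, repeatedly delete an arc used by fewer than $\eps m^{k-1}/\log^3n$ of the counted maps, and then delete isolated vertices. The result is a \emph{core}: a digraph $\Gamma$ without isolated vertices such that
\[
\ee(\Gamma)\le m\log^3n,\qquad N(H,\Gamma)\ge(\delta-3\eps)m^k,
\]
and every arc is used by at least $\eps m^{k-1}/\log^3n$ counted maps.

Consider a core with $e$ arcs. By \eqref{eq:rho}, $e=\Omega(m)$. Fix an arc $xy$ of the core and an arc of $H$. Apply Lemma~\ref{lem:finner} to the other $2k-2$ vertices of $H$, with weight $1/\Delta$ on each other arc. It shows that at most $e^{k-1}(d_xd_y/e)^{1-1/\Delta}$ homomorphisms send the chosen arc to $xy$. Hence there is a constant $C$ such that
\begin{equation}\label{eq:product}
d_xd_y\ge e/\log^Cn\qquad\text{for every arc $xy$ of the core.}
\end{equation}

\subsection{The cost of a core}

\begin{lemma}\label{lem:core}
Uniformly over cores $\Gamma$ with $e$ arcs and $v$ vertices,
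\[
e-\kappa v=\Omega(e)\qquad\text{and}\qquad c\,N(H,\Gamma)^{1/k}\le e-\kappa v+o(e).
\]
\end{lemma}

\begin{proof}
First suppose that $H$ is not bipartite. Fix $u\in\VV(H)$, and let $\rho'$ be the largest weight of a fractional independent set of $H-u-\NN(u)$. Extending such a set by $1$ at $u$ and $0$ on $\NN(u)$ gives a fractional independent set of $H$. Its weight is at most $k$. Equality would make every arc constraint tight, and so would give a proper $2$-coloring. Thus $\rho'<k-1$.

Fix a vertex $x$ of $\Gamma$. If $u$ is sent to $x$, there are at most $d_x^\Delta$ choices for the images of $\NN(u)$. By duality and Lemma~\ref{lem:finner}, applied with arcs and single vertices as the sets $F_i$, there are at most $(2e)^{\rho'}$ choices for the rest. But $x$ lies in the image of at least $e^{k-1-o(1)}$ homomorphisms. Hence $d_x=n^{\Omega(1)}$ for every $x$, so $v=o(e)$, and the lemma follows from \eqref{eq:rho}.

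Now suppose that $H$ is bipartite, with sides $S$ and $T$. Each vertex of $\Gamma$ lies in the image of a counted map, so its degree exceeds $\kappa$. For $N=\inj$ this holds because $\Delta>\kappa$, and for $N=\hom$ it follows from Lemma~\ref{lem:psi}(d). By \eqref{eq:product}, the vertices of degree at most $\log n$ form an independent set. Therefore $v\le e/r+2e/\log n$, which proves the first assertion.

Fix a large integer $s$, and put $t_0=s$ and $t_{i+1}=st_i^\Delta$. For some $i<s$, the vertices with degree in $(t_i,t_{i+1}]$ meet at most $2e/s$ arcs. By Lemma~\ref{lem:finner}, only $O(s^{-1/\Delta}e^k)$ homomorphisms use one of these vertices. Let
\[
Y=\{x:d_x\le t_i\},\qquad W=\{x:d_x>t_{i+1}\}.
\]

Next we bound the number of homomorphisms that send a vertex $u$ into $Y$ and a vertex $u'$ on the same side, say $T$, into $W$. There are at most $2e\,t_i^\Delta$ choices for the images of $u$ and $\NN(u)$, and at most $2e/t_{i+1}$ for the image of $u'$. By \eqref{eq:hall} and Hall's theorem, $S\setminus\NN(u)$ can be matched into $T\setminus\{u,u'\}$. Each of the $k-2$ vertices in the latter set, together with its partner if it has one, has at most $2e$ possible images. In total there are at most $(2e)^k/s$ such homomorphisms.

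Every remaining homomorphism either avoids $Y$ or sends a whole side into $Y$. The arcs meeting $Y$ form a template $D$ with leaf set $Y$. Thus
\[
N(H,\Gamma)\le(e-\ee(D))^k+N^*(H,D)+O(s^{-1/\Delta}e^k).
\]
Taking $k$th roots and using the definition of $c$, we get $c\,N(H,\Gamma)^{1/k}\le e-\kappa|Y|+O(s^{-1/(\Delta k)}e)$. Since $v\le|Y|+2e/s$ and $s$ is arbitrary, the second assertion follows.
\end{proof}

\subsection{Lower bound on the rate}

We count the cores with $e$ arcs and $v$ vertices. There are $\binom nv\le(n/m)^v\exp(m)$ choices for the vertex set, and at most $4^e$ choices for the degrees. Since $\sum_{x,y}d_xd_y=4e^2$, at most $4e\log^Cn$ ordered pairs satisfy \eqref{eq:product}. The arcs can therefore be chosen in $\exp(O(e\log\log n))$ ways. As $m=O(e)$ and $v\le2e$, the expected number of these cores in $\G$ is at most
\[
\exp\big(-(e-\kappa v-o(e))L\big).
\]
If such a core exists, Lemma~\ref{lem:core} bounds this by $\exp(-(c-o(1))(\delta-3\eps)^{1/k}mL)$. Sum over the $n^{O(1)}$ pairs $(e,v)$, add the probability of the upper tail event without a seed, and let $\eps\to0$. This completes the proof of Theorem~\ref{thm:reduction}.\qed

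\section{Proof of Theorem~\ref{thm:copies}}\label{sec:copies}

By Proposition~\ref{prop:phi} and Theorem~\ref{thm:reduction}, it remains to compute $c^{\inj}_H(\kappa)$. If $H$ is not bipartite, it has no homomorphism to a template and the constant is $1$. So let $H$ be bipartite, with sides $S$ and $T$ of size $k\ge\Delta$.

Fix a template $D$ with $\inj^*(H,D)>0$. Leaves of degree less than $\Delta$ are never used, and deleting them lowers the cost. We may thus assume that every leaf $y$ has degree $j_y\ge\Delta$. Put
\[
e=\ee(D),\qquad E=\sum_{y\in Y}\Big(j_y-\frac\Delta2\Big).
\]
Since $\kappa<\Delta/2$, part (a) follows once we show that
\begin{equation}\label{eq:goal}
\inj^*(H,D)\le E^k\qquad\text{if }H\ne\KK.
\end{equation}

\subsection{A codegree inequality}

Record the arcs at a leaf $y$ by the set
\[
R_y=\{(x,+):y\to x\}\cup\{(x,-):x\to y\}\subseteq X\times\{+,-\},
\]
which has $j_y$ elements. In this section, $A$ ranges over ordered $\Delta$-tuples of distinct elements of $X\times\{+,-\}$. Let $d(A)$ be the number of leaves $y$ with $A\subseteq R_y$. Note that $\Delta d(A)\le\Delta|Y|\le e$.

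\begin{lemma}\label{lem:codegree}
Let $M=\sum_Ad(A)^\Delta$. Then
\[
M^{1/\Delta}\le\sum_{y\in Y}(j_y)_\Delta^{1/\Delta}\qquad\text{and}\qquad\sum_Ad(A)^\Delta\big(e-\Delta d(A)\big)\le E^{\Delta+1}.
\]
\end{lemma}

\begin{proof}
Let $q_y=M^{-1}\sum_{A\subseteq R_y}d(A)^\Delta\in[0,1]$. By H\"older's inequality,
\[
M=\sum_y\sum_{A\subseteq R_y}d(A)^{\Delta-1}\le\sum_y(j_y)_\Delta^{1/\Delta}(Mq_y)^{1-1/\Delta}.
\]
Hence $M^{1/\Delta}\le\sum_y(j_y)_\Delta^{1/\Delta}q_y^{1-1/\Delta}$, which implies the first assertion.

We claim that for integers $j\ge\Delta$ and $q\in[0,1]$,
\[
(j)_\Delta^{1/\Delta}q^{1-1/\Delta}\le j-\frac{\Delta+1}2+q.
\]
If $j=\Delta=2$, this is the inequality $\sqrt{2q}\le\frac12+q$. Otherwise $g=j-(\Delta-1)/2$ satisfies $g(1-1/\Delta)\ge1$. Applying the AM--GM inequality to each factor bounds the left-hand side by $g\big(1-(1-1/\Delta)(1-q)\big)\le g-1+q$, as claimed.

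Write $\bar q=\sum_yq_y=M^{-1}\sum_Ad(A)^{\Delta+1}$. The claim gives $M^{1/\Delta}\le e-\frac{\Delta+1}2|Y|+\bar q$. By AM--GM again, the sum in the second assertion is
\[
M(e-\Delta\bar q)\le\Big(\frac{\Delta M^{1/\Delta}+e-\Delta\bar q}{\Delta+1}\Big)^{\Delta+1}\le\Big(e-\frac\Delta2|Y|\Big)^{\Delta+1}.\qedhere
\]
\end{proof}

For $0\le r\le\Delta$, let $\mathcal A_r$ be the set of tuples whose first $r$ signs are $+$ and whose other signs are $-$. Define
\[
M_r=\sum_{A\in\mathcal A_r}d(A)^\Delta,\qquad V_r=E^{-\Delta-1}\sum_{A\in\mathcal A_r}d(A)^\Delta\big(e-\Delta d(A)\big).
\]
Since $d(A)$ does not depend on the order of $A$, we have
\begin{equation}\label{eq:signs}
\sum_r\binom\Delta rM_r=M,\qquad\sum_r\binom\Delta rV_r\le1.
\end{equation}

Let $r(u)$ be the out-degree of $u\in\VV(H)$, and let $n_r$ be the number of vertices with out-degree $r$. Write $\inj^*(H,D)=N_T+N_S$, according to the side that is sent to the leaves. Then
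\begin{equation}\label{eq:NT}
N_T=\sum_{\phi:S\hookrightarrow X}\ \prod_{u\in T}d(A_u),
\end{equation}
where $A_u\in\mathcal A_{r(u)}$ lists the images under $\phi$ of the out-neighbors and then the in-neighbors of $u$.

\subsection{The case $k>\Delta$}

The bipartite complement of $H$ is regular of positive degree. Hence there is a bijection $\sigma:T\to S$ with $\sigma(u)\notin\NN(u)$ for all $u$. A perfect matching of $H$ itself shows that $\prod_{u\in T}d(A_u)\le\prod_{v\in S}d_{\phi(v)}$. Therefore
\[
\prod_{u\in T}d(A_u)\le\prod_{u\in T}\Big(d(A_u)^\Delta\,d_{\phi(\sigma(u))}\Big)^{1/(\Delta+1)}.
\]
The sets $\NN(u)\cup\{\sigma(u)\}$ cover each vertex of $S$ exactly $\Delta+1$ times. Apply Lemma~\ref{lem:finner} to \eqref{eq:NT} with these sets, keeping in each factor the requirement that $\phi$ be injective on the set. The $\Delta$ distinct hubs in $A_u$ each have degree at least $d(A_u)$, so the degrees of the other hubs sum to at most $e-\Delta d(A_u)$. Since $V_r\le1$ and $k\ge\Delta+1$, we get
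\[
\frac{N_T}{E^k}\le\prod_{u\in T}V_{r(u)}^{1/(\Delta+1)}\le\prod_{u\in T}V_{r(u)}^{1/k}\le\frac1k\sum_{u\in T}V_{r(u)}.
\]
The same holds for $S$. There are at most $k$ sources and at most $k$ sinks, so $n_r\le k\binom\Delta r$ for every $r$. By \eqref{eq:signs},
\[
\frac{N_T+N_S}{E^k}\le\sum_r\frac{n_r}kV_r\le1.
\]
This proves \eqref{eq:goal} when $k>\Delta$.

\subsection{The case $k=\Delta$ and $H\ne\KK$}

Now $H$ is an orientation of a complete bipartite graph. H\"older's inequality applied to \eqref{eq:NT} gives
\begin{equation}\label{eq:holder}
N_T\le\prod_{u\in T}M_{r(u)}^{1/\Delta}.
\end{equation}
Let $\Lambda=\sup_{j\ge\Delta}(j)_\Delta/(j-\Delta/2)^\Delta$, so that $M\le\Lambda E^\Delta$ by Lemma~\ref{lem:codegree}. Put $b_u=\Delta\binom\Delta{r(u)}/n_{r(u)}$.

\begin{lemma}\label{lem:weights}
If $H$ is an orientation of $K_{\Delta,\Delta}$ other than $\KK$ and the directed $4$-cycle, then the product of the $b_u$ over either side is at least $\Lambda^\Delta$.
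\end{lemma}

\begin{proof}
If $\Delta=2$, then $\Lambda=2$, and $H$ has exactly one source and one sink. Thus every $b_u$ equals $2$.

Let $\Delta\ge3$. We first show that $\Lambda^\Delta<27/4$. Put $\xi=j-\Delta/2$ and $s=\Delta/(2\xi)\in(0,1]$. Pairing the factors $j-i$ and $j-\Delta+i$ gives
\[
\frac{(j)_\Delta}{\xi^\Delta}=(1+s)\prod_{i=1}^{\Delta-1}\Big(1-\frac{(i-\Delta/2)^2}{\xi^2}\Big)^{1/2}.
\]
Since $\log(1+s)\le s-\frac3{10}s^2$ on $[0,1]$, the logarithm of this expression is at most
\[
s-\Big(\frac3{10}+\frac{(\Delta-1)(\Delta-2)}{6\Delta}\Big)s^2\le s-\frac{2\Delta}{15}s^2\le\frac{15}{8\Delta}.
\]
Hence $\Lambda^\Delta\le\exp(15/8)<27/4$.

We now show that each product is at least $27/4$. All sources lie on one side, and there are at most $\Delta-1$ of them. The same holds for sinks, so these vertices have $b_u\ge\Delta/(\Delta-1)$. Call the other vertices mixed. Counting arcs gives $n_r\max\{r,\Delta-r\}\le\Delta^2$, so a mixed vertex of out-degree $r$ has
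\[
b_u\ge\binom\Delta r\frac{\max\{r,\Delta-r\}}\Delta\ge\Delta-1.
\]
If a side consists of $a$ sources and $\Delta-a$ sinks, then $1\le a\le\Delta-1$, and its product is
\[
\frac{\Delta^\Delta}{a^a(\Delta-a)^{\Delta-a}}\ge\frac{\Delta^\Delta}{(\Delta-1)^{\Delta-1}}\ge\frac{27}4.
\]
Suppose instead that the side has a mixed vertex. For $\Delta\ge4$, its product is at least $(\Delta-1)(\Delta/(\Delta-1))^{\Delta-1}\ge64/9>27/4$. For $\Delta=3$, all three factors are at least $2$ unless the side has two sources or two sinks. In that case at most three vertices of $H$ are mixed, because the out-degrees and the in-degrees each sum to $9$. The product is then at least $(3/2)^2\cdot3=27/4$.
\end{proof}

For the graphs in the lemma, \eqref{eq:holder} and AM--GM give $\Lambda N_T\le\Delta^{-1}\sum_{u\in T}b_uM_{r(u)}$, and likewise for $S$. By \eqref{eq:signs}, $\Lambda(N_T+N_S)\le M\le\Lambda E^\Delta$, which is \eqref{eq:goal}.

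It remains to treat the directed $4$-cycle. Let $P_y$ be the $X\times X$ matrix with entry $1$ at $(x,x')$ if $x\ne x'$ and $x\to y\to x'$, and entry $0$ otherwise. With $P=\sum_yP_y$ and the Frobenius norm,
\[
\inj^*(H,D)=2\tr P^2\le\tfrac12\|P+P^{\top}\|^2.
\]
Suppose that $y$ has in-degree $a$ and out-degree $b$, and lies on $t$ cycles of length $2$. If $ab=0$, then $P_y=0$. Otherwise,
\[
\tfrac12\|P_y+P_y^{\top}\|^2=ab+t(t-2)\le ab+(a-1)^2\le(a+b-1)^2.
\]
The triangle inequality gives $\inj^*(H,D)^{1/2}\le\sum_y(j_y-1)=E$. This completes the proof of part (a).

\subsection{The case $H=\KK$}

Let $\gamma$ be the infimum in part (b). Letting $j\to\infty$ shows that $\gamma\le1$. Inequality \eqref{eq:holder} is still valid, so Lemma~\ref{lem:codegree} gives
\[
\gamma\,\inj^*(H,D)^{1/\Delta}\le\gamma(M_0+M_\Delta)^{1/\Delta}\le\gamma\sum_y(j_y)_\Delta^{1/\Delta}\le\sum_y(j_y-\kappa).
\]
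On the other hand, the template with one leaf and $j$ arcs leaving it has $\inj^*(H,D)=(j)_\Delta$ and cost $j-\kappa$. Thus $c_H^{\inj}(\kappa)=\gamma$.

The difference $j-(j)_\Delta^{1/\Delta}$ is strictly greater than $(\Delta-1)/2$, and tends to this value as $j\to\infty$. Hence $\gamma<1$ exactly when $\kappa>(\Delta-1)/2$, that is, when $\alpha>2/(\Delta+1)$. In that range $\gamma$ is locally the minimum of finitely many distinct affine functions of $\kappa$. The minimizing $j$ tends to infinity as $\kappa\downarrow(\Delta-1)/2$, so it changes infinitely often.\qed

\section{Gaps for homomorphism counts}\label{sec:gaps}

\subsection{Proof of Theorem~\ref{thm:hom}}

For part (a), we use the blow-up construction of \cite{FK,JOR}. Choose $K$ and $J$ with $\psi_{K,J}(\alpha)>0$, a maximum fractional independent set $\omega$ of $J$, and a small $\eta>0$. Let $\Gamma$ be obtained by blowing up each vertex $x$ of $J$ to $\lceil m^{(1-\eta)\omega(x)}\rceil$ vertices. It has $O(m^{1-\eta})$ arcs and vertices. Counting copies of $K$ that place $J$ in the blow-up gives
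\[
\mathbb E[\hom(H,\G)\mid\Gamma\subseteq\G]\ge m^{k-\eta\rho(J)}n^{\psi_{K,J}(\alpha)-o(1)}\gg m^k
\]
if $\eta$ is small enough. By \eqref{eq:markov}, $\UT^{\hom}_{n,p}(H,\delta)=O(m^{1-\eta}L)$. Proposition~\ref{prop:phi} now gives (a).

In part (b), the limit comes from Theorem~\ref{thm:reduction} and Proposition~\ref{prop:phi}, and the constant is $1$ if $H$ is not bipartite. Let $H$ be bipartite. Every template has $\hom(H,D)\le\ee(D)^k$ and $|Y|\le\ee(D)$, so $c_H^{\hom}(\kappa)\ge1-\kappa$. By Lemma~\ref{lem:psi}(d), a single $2$-cycle is a template. It has cost $2-\kappa$ and receives two homomorphisms, so
\[
1-\kappa\le c_H^{\hom}(\kappa)\le\min\{1,\,2^{-1/k}(2-\kappa)\}.
\]
If every vertex is a source or a sink, then a single arc is a template and attains the lower bound.

Suppose that $H$ has no source or sink. Leaves without an in-arc or without an out-arc are never used, and we delete them. Let $a$ and $b$ be the numbers of arcs leaving and entering $Y$, so that $a,b\ge|Y|$. Let $\theta$ be the proportion of arcs of $H$ that leave a given side. Lemma~\ref{lem:finner} and AM--GM give
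\[
\hom(H,D)\le a^{\theta k}b^{(1-\theta)k}+a^{(1-\theta)k}b^{\theta k}\le a^k+b^k.
\]
By Minkowski's inequality,
\[
\hom(H,D)^{1/k}\le2^{1/k}|Y|+(a+b-2|Y|).
\]
The cost of $D$ is $(2-\kappa)|Y|+(a+b-2|Y|)$. Comparing the two expressions term by term shows that $c_H^{\hom}(\kappa)\ge\min\{1,2^{-1/k}(2-\kappa)\}$.\qed

\subsection{Examples}

The graphs in Corollary~\ref{cor} have no sources or sinks, and $2^{-1/k}(2-\kappa)\ge1$ is equivalent to $\alpha\le1/(\Delta-2+2^{1/k})$. The corollary therefore follows from Theorem~\ref{thm:hom}(b) and the next two bounds on $\beta$.

\begin{example}[Directed cycles]
Let $H$ be the directed cycle of length $\ell$, so that $\Delta=2$ and $\hom(H,\G)=\tr\mathbf A^\ell$. Every vertex of a quotient $K$ has an out-arc. If the vertex is not in $J$, then neither is this arc. Hence
\[
\psi_{K,J}(1)=\vv(K)-\vv(J)-\big(\ee(K)-\ee(J)\big)\le0,
\]
and $\beta(H)=1$. Since $(2-\kappa)L\sim\log n$, we obtain Corollary~\ref{cor}(a).
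\end{example}

\begin{example}[A reversed matching]
We show that $\beta(B_\Delta)\ge1/(\Delta-1)$. The underlying graph of any quotient $K$ is complete bipartite. If a vertex lies in a class of size at least two, then this class forms a $2$-cycle with the class of the vertex's partner in the reversed matching.

Since $J$ is bipartite, it has a $\{0,1\}$-valued maximum fractional independent set. Extend it by $1$ to the rest of $K$, and suppose that the two sides have $\Delta-z_1$ and $\Delta-z_2$ vertices of weight $1$. No arc between such vertices lies in $J$. We may therefore write
\[
\ee(K)-\ee(J)=(\Delta-z_1)(\Delta-z_2)+x,
\]
where $x$ is at least the number of $2$-cycles between vertices of weight $1$, plus the number of arcs between $\VV(K)\setminus\VV(J)$ and vertices of weight $0$. Substituting $\rho(J)+\vv(K)-\vv(J)=2\Delta-z_1-z_2$ gives
\[
(\Delta-1)\,\psi_{K,J}\Big(\frac1{\Delta-1}\Big)=z_1+z_2-z_1z_2-\rho(J)-x.
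\]

If $z_1,z_2\ge1$, then $z_1+z_2-z_1z_2\le1$. Either $J\ne\emptyset$ and $\rho(J)\ge1$, or $J=\emptyset$ and $K$ has a $2$-cycle, so that $x\ge1$.

Otherwise we may assume that $z_2=0$, so the second side consists of $\Delta$ singletons of weight $1$. If $J\ne\emptyset$, the first side has a vertex of weight $0$. Each vertex of the second side then contributes to $\rho(J)$ or to $x$, and $\rho(J)+x\ge\Delta\ge z_1$. If $J=\emptyset$, at least $z_1$ vertices of the first side lie in classes of size at least two. Their partners give distinct $2$-cycles, so $x\ge z_1$.

In every case $\psi_{K,J}(1/(\Delta-1))\le0$. This proves Corollary~\ref{cor}(b).
\end{example}

\end{document}
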